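\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\MCBI}{\textsc{MCBI}\xspace}
\newcommand{\MMCBI}{\textsc{max-MCBI}\xspace}

\title{A Short Proof of the Complexity Classification\\
of Minimum Cycle Bases Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ simple unweighted graphs on one vertex set, we want a minimum cycle
basis of each, with as many cycles as possible common to all $k$ bases.
Aboulfath, Watel, Weisser, Mautor and Barth classified this problem by $k$, the
maximum degree $\Delta$ and the largest length $\gamma$ of a basis cycle. It is
polynomial if $k\le2$, if $\Delta\le2$, if $\gamma\le3$, or if $\Delta\le3$ and
$\gamma\le4$, and it is NP-hard for all other bounds. We give a shorter proof of
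this classification and of the accompanying approximation and parameterized
results. In the most involved case, $\Delta=3$ and $\gamma=4$, an argument about
a single edge replaces the enumeration of matroid circuits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The rings of a molecule are often described by a minimum cycle basis of its
graph. During a molecular dynamics simulation some bonds form and break, so one
obtains many graphs on the same atoms~\cite{SEA25}. Each of them may have several
minimum cycle bases. To see which rings persist, the bases should be chosen to
agree as much as possible.

Aboulfath, Watel, Weisser, Mautor and Barth~\cite{AWWMB} formalized this task as
\MMCBI: find a largest set of cycles that extends to a minimum cycle basis in
each of $k$ given graphs. The decision version, \MCBI, asks for $K$ such cycles.
They viewed the problem as an intersection of $k$ matroids, a task that is
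polynomial for two matroids~\cite{Edmonds79} and $\frac1k$-approximable in
general~\cite{KH78}. Their main result is the classification in
Table~\ref{tab:results}, where $\Delta$ is the maximum degree of the graphs and
$\gamma$ is the largest length of a cycle in their minimum cycle bases. It is
exhaustive: bounds on $(k,\Delta,\gamma)$ that fall under no polynomial row are
at least $(3,4,4)$ or at least $(3,3,5)$, coordinate by coordinate.

\begin{table}[ht]
\centering
\caption{The classification of~\cite{AWWMB}, and where it is proved below. A
parameter not mentioned in a row is unbounded. The last three rows hold for
$(\Delta,\gamma)=(4,4)$, for $(\Delta,\gamma)=(3,5)$, and for all larger values.}
\label{tab:results}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\toprule
Restriction & Result & Proof\\
\midrule
$k\le2$ & polynomial & Theorem~\ref{thm:general}\\
none & $\frac1k$-approximable; XP in $K$ & Theorem~\ref{thm:general}\\
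$\Delta\le2$ or $\gamma\le3$ & polynomial & Theorem~\ref{thm:triangles}\\
$\Delta\le3$ and $\gamma\le4$ & polynomial & Theorem~\ref{thm:squares}\\
\midrule
$\Delta,\gamma$ and $k\ge3$ fixed & NP-complete & Theorem~\ref{thm:hard}\\
$\Delta,\gamma$ fixed & W[1]-hard in $K$ & Theorem~\ref{thm:hard}\\
$\Delta,\gamma$ fixed & no ratio $1/k^{1-\varepsilon}$ unless P = NP
 & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions.}
We prove the whole table without using any lemma of~\cite{AWWMB}, which contains
the only proof of it that we know.

The main simplification concerns $\Delta=3$ and $\gamma=4$. The original argument
\cite[Lemmas~8--10 and Theorem~5]{AWWMB} lists how squares and triangles can
meet, proves that matroid circuits are connected, and enumerates the circuits of
nonzero sum by nested cases. An exchange argument with further cases then shows
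that a greedy algorithm is optimal. We observe that a linear dependency valid in
all the graphs need not be described, since Gaussian elimination takes care of
it. Any other dependency uses a triangle with an edge missing from some graph.
That edge forces one configuration on five vertices, the one drawn in
\cite[Fig.~4a]{AWWMB}, and its two squares interact with nothing else. The
optimum can then be read off.

The general theory is reduced to two lemmas, whose ideas are known.
Lemma~\ref{lem:graded} is a form of the classical optimality criterion for matroid
bases~\cite{Gale68,Edmonds71}, and amounts to Lemmas~6 and~7 of~\cite{AWWMB}.
Proving it first, by counting, removes all basis exchange lemmas. Cycles have been
studied modulo shorter cycles in~\cite{Vismara97,GLS00}; see~\cite{RC25} for a
recent account. Lemma~\ref{lem:candidates} is the shortest path exchange of
Horton~\cite{Horton87} and Vismara~\cite{Vismara97}, applied to the second of the
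two candidate families of~\cite{AWWMB}. It treats odd and even cycles together,
and gives both the small ground set and the independence test. For hardness we
keep the reduction and gadgets of~\cite{AWWMB}, and only make the edge colorings
explicit, so that Vizing's theorem is not needed.

Section~\ref{sec:defs} characterizes the feasible solutions, and
Section~\ref{sec:general} derives the general algorithms. Section~\ref{sec:hard}
contains the reduction, and Section~\ref{sec:small} treats the small values of
$\gamma$ and $\Delta$.

\section{Definitions and Feasible Sets}
\label{sec:defs}

Graphs are finite and simple. A \emph{cycle} is a set of edges meeting every
vertex an even number of times. It is an edge-disjoint union of \emph{elementary}
(connected, $2$-regular) cycles. Under symmetric difference $\oplus$, the cycles
of a graph form a vector space over $\mathbb Z/2\mathbb Z$, and $\bigoplus D$
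denotes the sum of a set $D$ of cycles. The \emph{weight} of a cycle is its number
of edges. Cycles of weight $3$ and $4$ are \emph{triangles} and \emph{squares}. A
\emph{minimum cycle basis} is a basis of least total weight.

An instance consists of graphs $G_1,\dots,G_k$ on the same vertices. Throughout,
$H=\bigcap_i G_i$ is the graph of their common edges. A set of cycles of $H$ is
\emph{feasible} if, for every $i$, some minimum cycle basis of $G_i$ contains it.

\begin{problem}[\MMCBI and \MCBI]
Find a largest feasible set; respectively, given $K$, decide whether some feasible
set has at least $K$ members.
\end{problem}

For a set $B$ of cycles, let $B_l$ and $B_{<l}$ be the sets of its members of
weight $l$ and of weight less than $l$. Let $Z_{<l}(G)$ be the span of all cycles
of $G$ of weight less than $l$. A set is \emph{independent modulo} a subspace $W$
if none of its nonempty subsets has its sum in $W$.

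\begin{lemma}
\label{lem:graded}
A set $B$ of cycles of $G$ is contained in a minimum cycle basis if and only if
$B_l$ is independent modulo $Z_{<l}(G)$ for every $l$.
\end{lemma}
\begin{proof}
Write $Z_{<l}=Z_{<l}(G)$. Call a cycle basis $A$ \emph{graded} if $A_{<l}$ is a
basis of $Z_{<l}$ for every $l$. Choosing a graded basis is the same as choosing,
for each $l$, cycles of weight $l$ that form a basis of $Z_{<l+1}/Z_{<l}$. This
quotient is spanned by the cycles of weight $l$. Hence graded bases exist, and $B$
extends to one exactly when the stated condition holds.

If the cycle space has dimension $\mu$, the weight of a cycle basis $A$ is
\[
\sum_{l\ge1}\bigl(\mu-|A_{<l}|\bigr)\ \ge\
\sum_{l\ge1}\bigl(\mu-\dim Z_{<l}\bigr),
\]
with equality exactly when $A$ is graded. So the minimum cycle bases are the
graded ones. \qed
\end{proof}

We use three consequences. First, the subsets of minimum cycle bases of $G$ are
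the independent sets of a matroid $\mathcal M(G)$, a direct sum of one linear
matroid per weight. Second, $B$ is feasible if and only if every $B_l$ is, so each
weight can be optimized separately. Third, a member of a feasible set is not a sum
of shorter cycles of any $G_i$. In particular it is elementary and has no chord in
any $G_i$.

\section{Two Graphs, Approximation and the Parameter $K$}
\label{sec:general}

In a graph $G$ with $m$ edges, fix a shortest path $P_{ab}$ for all vertices $a,b$
in the same component, with $P_{aa}$ empty. Let $L(G)$ be the set of the sums
\[
uv\oplus P_{vw}\oplus wx\oplus P_{xu},
\]
where $uv$ and $wx$ are edges of one component, each taken in either direction.
These are sums along closed walks, hence cycles, and there are at most $4m^2$.

\begin{lemma}
\label{lem:candidates}
If a cycle $c$ of $G$ has weight $l$ and $c\notin Z_{<l}(G)$, then some
$c'\in L(G)$ of weight $l$ satisfies $c\oplus c'\in Z_{<l}(G)$.
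\end{lemma}
\begin{proof}
The cycle $c$ is elementary. Delete two of its edges, $uv$ and $wx$, so that the
remaining paths, $R$ from $v$ to $w$ and $R'$ from $x$ to $u$, differ in length by
at most one. Each has fewer than $l/2$ edges (possibly none). For
$c'=uv\oplus P_{vw}\oplus wx\oplus P_{xu}$,
\[
c\oplus c'=(R\oplus P_{vw})\oplus(R'\oplus P_{xu})
\]
is a sum of two cycles of weight less than $l$. The weight of $c'$ is at most $l$,
and it cannot be smaller because $c\notin Z_{<l}(G)$. \qed
\end{proof}

\begin{theorem}
\label{thm:general}
\MCBI is in NP, and in XP for the parameter $K$. \MMCBI has a polynomial
$\frac1k$-approximation. Both problems are polynomial if $k\le2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:candidates} and induction on $l$, the set $L(G_i)_{<l}$ spans
$Z_{<l}(G_i)$. So, by Lemma~\ref{lem:graded}, Gaussian elimination tests
independence in $\mathcal M(G_i)$ in polynomial time. A feasible set has at most
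$|E(H)|$ members, and thus \MCBI is in NP.

Since $Z_{<l}(H)\subseteq Z_{<l}(G_i)$, Lemma~\ref{lem:candidates} applies in $H$
to each member $c$ of a feasible set. Replacing $c$ by $c'$ preserves its weight
$l$ and its class modulo every $Z_{<l}(G_i)$. By Lemma~\ref{lem:graded}, the set
keeps its size and stays feasible. Hence it suffices to find a largest common
independent set of the matroids $\mathcal M(G_i)$ restricted to $L(H)$.

For two matroids with polynomial independence tests, such a set can be found in
polynomial time~\cite{Edmonds79}. For $k$ matroids, every inclusion-maximal common
independent set has at least $\frac1k$ times the maximum size~\cite{KH78}, and one
is found greedily. Testing all $K$-subsets of $L(H)$ gives the XP algorithm. \qed
\end{proof}

\section{Hardness Results}
\label{sec:hard}

A \emph{stable set} is a set of pairwise nonadjacent vertices. Deciding whether a
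graph has a stable set of size $K$ is W[1]-hard in $K$~\cite{DF95}, and is
NP-complete on graphs of maximum degree $3$~\cite{GJS76}. For each
$\varepsilon>0$, approximating the largest stable set of an $n$-vertex graph with
ratio $1/n^{1-\varepsilon}$ is NP-hard~\cite{Zuckerman07}.

\begin{theorem}
\label{thm:hard}
Fix $\Delta\ge4$ and $\gamma\ge4$, or $\Delta\ge3$ and $\gamma\ge5$. Then \MCBI is
NP-complete for each fixed $k\ge3$. When $k$ is part of the input, \MCBI is
W[1]-hard in $K$ and, unless P = NP, \MMCBI has no polynomial
$1/k^{1-\varepsilon}$-approximation for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
The construction is that of~\cite{AWWMB}. Let $l\in\{4,5\}$. Let $F$ be a graph
with at least one edge, whose edges are partitioned into $k\ge2$ possibly empty
matchings $M_1,\dots,M_k$. Take vertex-disjoint elementary cycles
$c_v=v_1\cdots v_l$, one for each vertex $v$ of $F$. The graph $G_i$ consists of
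all these cycles and, for each $uv\in M_i$ with its ends in a fixed order, of the
edges $u_jv_j$ and, if $l=4$, the edges $u_jv_{j+1}$ (indices modulo $l$). Then
$H$ is the union of the $c_v$, so only these cycles can occur in a feasible set.

An edge $uv\in M_i$ gives a component of $G_i$ that is a pentagonal prism if $l=5$
and a square antiprism if $l=4$. Its faces are $c_u$, $c_v$ and \emph{side faces}
of weight $l-1$. The side faces are its only nonempty cycles of weight less than
$l$. Indeed, in the prism such a cycle uses two of the disjoint edges $u_jv_j$,
and these cover all its vertices. In the antiprism a triangle contains an edge of
$c_u$ or $c_v$, whose ends have only one common neighbor.

The faces of a $2$-connected plane graph sum to zero, and all but any one of them
form a cycle basis. Thus $c_u$ and $c_v$ are equal and nonzero modulo
$Z_{<l}(G_i)$. This space is a direct sum over the components of $G_i$. So a set
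of cycles $c_v$ is independent modulo it exactly when no two lie in one component.
By Lemma~\ref{lem:graded},
\[
\{c_v:v\in S\}\text{ is feasible}\iff S\text{ is stable in }F .
\]
The whole cycle space of $G_i$ equals $Z_{<l+1}(G_i)$ but not $Z_{<l}(G_i)$, so
$\gamma=l$. Hence $(\Delta,\gamma)$ is $(4,4)$ or $(3,5)$.

If $F$ is any graph on $\{1,\dots,n\}$, let $M_i$ consist of its edges $ab$ with
$a+b\equiv i\pmod n$. These are $k=n$ matchings, which gives W[1]-hardness and
inapproximability.

For $k=3$, start from a graph of maximum degree $3$ and obtain $F$ by replacing
every edge $ab$ with a path $aa'b'b$. As Poljak observed~\cite{Poljak74}, each
replacement raises the maximum size of a stable set by exactly one. Indeed, an old
stable set extends by $a'$ or $b'$. Conversely, a new stable set becomes an old
one after deleting $a$ if it contains both $a$ and $b$, and otherwise deleting at
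most one of $a',b'$. Now use three colors: give distinct colors to the edges at
each original vertex, then give each edge $a'b'$ a color absent from $aa'$ and
$b'b$. The color classes are three matchings.

Finally, repeating a graph raises $k$. Adding a star or an elementary cycle to
$G_1$, on new vertices that are isolated in the other graphs, raises $\Delta$ or
$\gamma$ to any larger value. These operations do not change the feasible sets.
\qed
\end{proof}

\section{Cases with Small $\gamma$ or $\Delta$}
\label{sec:small}

\begin{theorem}
\label{thm:triangles}
A largest feasible set of triangles can be found in polynomial time. \MCBI and
\MMCBI are polynomial if $\gamma\le3$ or $\Delta\le2$.
\end{theorem}
\begin{proof}
Since $Z_{<3}(G_i)=\{0\}$, a set of triangles of $H$ is feasible exactly when it
is linearly independent. Gaussian elimination finds a largest one, which is
optimal if $\gamma\le3$. If $\Delta\le2$, the elementary cycles of each $G_i$ are
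disjoint and form its only minimum cycle basis, so we take all elementary cycles
of $H$. \qed
\end{proof}

From now on $\Delta\le3$. Let $Q$ be the set of squares of $H$ that have no chord
in any $G_i$; every feasible set of squares lies in $Q$. Note that $Z_{<4}(G)$ is
the span of the triangles of $G$. Call two squares of $Q$ \emph{twins} if they can
be written $uxwy$ and $vxwy$, where $uv$ is an edge of some $G_i$ but not of $H$
(Figure~\ref{fig:twins}). We first show that, without twins, only the triangles of
$H$ matter.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[vx/.style={draw,circle,inner sep=0pt,minimum size=5mm}]
\node[vx] (x) at (0,1) {$x$};
\node[vx] (y) at (0,-1) {$y$};
\node[vx] (u) at (-1.8,0) {$u$};
\node[vx] (v) at (0,0) {$v$};
\node[vx] (w) at (1.8,0) {$w$};
\draw (x)--(u)--(y)--(w)--(x)--(v)--(y);
\draw[dashed] (u)--(v);
\end{tikzpicture}
\caption{The twins $uxwy$ and $vxwy$. The dashed edge is in some $G_i$ but not in
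$H$.}
\label{fig:twins}
\end{figure}

\begin{lemma}
\label{lem:forced}
Let $\Delta\le3$, and let $D\subseteq Q$ contain no pair of twins. If
$\bigoplus D\in Z_{<4}(G_i)$ for some $i$, then $\bigoplus D\in Z_{<4}(H)$.
\end{lemma}
\begin{proof}
Write $\bigoplus D=\bigoplus T$ for a set $T$ of triangles of $G_i$. A $K_4$ in
$G_i$ is a whole component and contains no square of $Q$. The triangles of $T$
inside it therefore sum to zero, and we discard them.

Suppose that a triangle $uvx\in T$ has its edge $uv$ outside $H$. This edge must
cancel, so $T$ contains a second triangle $uvy$. In $G_i$, the neighbors of $u$
are exactly $v,x,y$, and $x,y$ are nonadjacent because $uvx$ is in no $K_4$. Thus
$uvx$ is the only triangle through $ux$, and $ux$ must belong to a square of $D$.
This square avoids $uv$, so it is $uxwy$ for some $w$, and $w\ne v$ because it has
no chord. Hence $w$ is the unique neighbor of $x$ other than $u$ and $v$.
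Exchanging the roles of $u$ and $v$ shows that $vxwy\in D$ as well. These two
squares are twins, a contradiction. So every triangle of $T$ lies in $H$. \qed
\end{proof}

\begin{lemma}
\label{lem:isolated}
Let $\Delta\le3$, and let $s,s'$ be twins. No triangle of $H$, and no square of
$Q\setminus\{s,s'\}$, shares an edge with $s$ or $s'$.
\end{lemma}
\begin{proof}
Use the notation of Figure~\ref{fig:twins}. The figure shows three edges of $G_i$
at each of $u,v,x,y$, so the solid edges are the only edges of $H$ at these
vertices. An elementary cycle of $H$ that uses a solid edge passes through $x$ or
$y$, hence through $u$ or $v$, and so contains the path $xuy$ or $xvy$. It is not a
triangle, as $x,y$ are nonadjacent. If it is a square, it is $s$, $s'$ or $uxvy$,
and the last has the chord $uv$. \qed
\end{proof}

\begin{theorem}
\label{thm:squares}
If $\Delta\le3$, a largest feasible set of squares can be found in polynomial
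time. \MCBI and \MMCBI are polynomial if $\Delta\le3$ and $\gamma\le4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:isolated}, the set $Q$ splits into disjoint pairs of twins and a
set $Q'$ of squares without a twin. We claim that $B\subseteq Q$ is feasible if
and only if
\begin{enumerate}
\item[(a)] $B$ contains at most one square from each pair of twins, and
\item[(b)] $B\cap Q'$ is independent modulo $Z_{<4}(H)$.
\end{enumerate}
Both conditions are necessary by Lemma~\ref{lem:graded}: two twins sum to
$uvx\oplus uvy$, a sum of triangles of some $G_i$, and
$Z_{<4}(H)\subseteq Z_{<4}(G_1)$.

Conversely, suppose that $B$ satisfies (a) but is not feasible. By
Lemmas~\ref{lem:graded} and~\ref{lem:forced}, some nonempty $D\subseteq B$ has
$\bigoplus D\in Z_{<4}(H)$. If a square of $D$ had a twin, then by (a) and
Lemma~\ref{lem:isolated} its edges would lie in $\bigoplus D$ but in no triangle
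of $H$, which is impossible. So $D\subseteq Q'$ and (b) fails. This proves the
claim.

Now take one square from each pair of twins and, by Gaussian elimination, a
largest subset of $Q'$ independent modulo $Z_{<4}(H)$. This is a largest feasible
set of squares. If $\gamma\le4$, adding the triangles given by
Theorem~\ref{thm:triangles} yields an optimal solution, since the weights can be
optimized separately. \qed
\end{proof}

\section{Concluding remarks}

Conditions (a) and (b) show that, when $\Delta\le3$, the feasible sets of squares
form a single matroid, whatever $k$ and $\gamma$ are. This explains why the greedy
algorithm of~\cite{AWWMB} is optimal for squares. The two gadgets of
Section~\ref{sec:hard} show where this stops: with degree $4$, or with pentagons,
edges outside $H$ can make two vertex-disjoint cycles exclude each other. We have
not addressed the questions raised at the end of~\cite{AWWMB}, such as the
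complexity of the problem when the graphs differ in few edges.

\end{document}
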